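# The Data Rate Threshold of the Discrete-Time Adaptive Distributed Observer, with Application to Cooperative Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive distributed observer lets followers track a linear leader of order $q$ whose matrix $S$ is known only to the leader's children. We determine what this costs when noise-free discrete-time agents communicate over a fixed digraph of digital links. Let $h(S)$ be the sum of the logarithms of the moduli of the unstable eigenvalues of $S$. We first give a cut formula for a threshold on $h(S)$. One observer works for almost every leader below it, and every observer fails for almost every leader above it. If the other followers measure nothing about the leader, the critical capacity of a cut is $(q+1)h(S)$, against $h(S)$ when $S$ is known. Then we bound the threshold for cooperative output regulation from both sides, and show that the bounds agree under a rank condition. Finally, we show that without this condition the problem contains index coding, and the critical capacity can be $\frac52h(S)$.

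## I. Introduction

The distributed observer approach to cooperative output regulation [2] supplies each follower with an estimate of the state of a leader, which in discrete time is

$$v(t+1)=Sv(t),\qquad v\in\mathbb R^q. \tag{1}$$

In its original form, every follower must know $S$. The adaptive distributed observer, developed for continuous time in [3] and for (1) by Huang [1], requires this only of the leader's children. It is assumed in [1] that the spectrum of $S$ lies in the closed unit disc. Later work treats switching networks [4] and, in continuous time, reduces the number of exchanged signals while allowing unstable leaders [5]. All these designs exchange exact real numbers. They do not tell how much information the followers need, or how far the spectral assumption of [1] can be relaxed on a given digital network.

For a known $S$, the data rate theorem says that the critical capacity of a link is $\sum_j\log^+|\lambda_j|$, where the $\lambda_j$ are the eigenvalues of $S$ [6]. There are versions with a prescribed decay rate [7], [8] and with several sensors [9], and there are finite-rate protocols for agents with a known common model [10]. Parameter uncertainty is known to raise the rate needed for robust stabilization [11]. On the other hand, $\Theta(\log T)$ bits in $T$ steps are enough for optimal regret in online LQR with unknown dynamics [12].

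One might expect a constant matrix, known exactly to the sender, to cost no rate. Indeed, appending $S$ to the state of (1) only adds eigenvalues equal to $1$ to the Jacobian. We show that this is false. Generically $v(t)=\sum_ja_j\lambda_j^t$ with $a_j\in\mathbb C^q$, and at time $t$ a follower needs all $q+1$ entries of $(\lambda_j,a_j)$ to an accuracy of about $|\lambda_j|^{-t}$. Followers that measure part of this data can help one another, so the exact cost depends on the whole network.

We make three contributions, which to our knowledge are new even for a single link.

1. We find the exact threshold of the adaptive distributed observer for any leader-rooted digraph and any linear local measurements (Theorem 1). The converse covers nonlinear and time-varying designs.
2. For stabilizable, detectable and invertible followers, we bound the threshold for cooperative output regulation, and find it exactly under a rank condition (Theorem 2).
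3. We construct followers that violate this condition and whose threshold is given by the broadcast rate of an index coding problem (Theorem 3).

The proofs borrow Prony's annihilating filter, the arborescence packing theorem of [13], modulo coding with side information [14], and a covering argument from index coding [15], [17].

**Notation.** Logarithms are binary and $\log^+x=\max\{0,\log x\}$. The spectrum of $S$ is $\sigma(S)$. For a set $\mathcal W$ of indices, $\Psi_{\mathcal W}=\mathrm{col}(\Psi_i,\ i\in\mathcal W)$. Ranks and row spaces of rational matrices are taken over $\mathbb R(z)$, and

$$d(\Psi)=\operatorname{rank}\Psi+1\ \text{ if }\Psi\ne0,\qquad d(0)=0 .$$

A *leader* is a pair $(S,v(0))$. "Almost every" refers to Lebesgue measure on $\mathbb R^{q^2+q}$.

## II. Problem Formulation

As in [1], the followers are

$$\begin{aligned}x_i(t+1)&=A_ix_i+B_iu_i+E_iv\\ e_i&=C_ix_i+D_iu_i+F_iv\\ y_{mi}&=C_{mi}x_i+D_{mi}u_i+F_{mi}v,\qquad i=1,\dots,N,\end{aligned}\tag{2}$$

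with state $x_i\in\mathbb R^{n_i}$, input and regulated output $u_i,e_i\in\mathbb R^{m_i}$, and measurement $y_{mi}$.

The network is a digraph on $\{0,\dots,N\}$ in which node $0$ is the leader. The children of node $0$ are *informed*: they have exact access to $S$ and $v$. The other followers form a nonempty set $\mathcal U$. An edge $(j,i)$ between followers is a digital link of capacity $c_{ij}>0$. It delivers $\lfloor c_{ij}t\rfloor$ bits by time $t$, each chosen by the sender one step before its delivery. For nonempty $\mathcal W\subseteq\mathcal U$, let $c(\mathcal W)$ be the total capacity of the edges entering $\mathcal W$ from outside.

A *control law* specifies, for each $i$ and $t$, the outgoing bits, the input $u_i(t)$, and estimates $\eta_i(t)$ and $S_i(t)$. These are Borel functions of the bits received, of the values $y_{mi}(s)-D_{mi}u_i(s)$ for $s\le t$, and, if $i$ is informed, of the leader. The functions may depend on the network and on all the models (2). Memory and computation are unrestricted.

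Fix $\gamma\in(0,1]$. The case $\gamma=1$ is ordinary asymptotic convergence. Counting eigenvalues with multiplicity, let

$$h(S)=\sum_{j=1}^q\log^+(|\lambda_j|/\gamma).$$

**Problem 1.** Determine which leaders a single control law can observe or regulate, in the following sense. For all $i$ and all initial states of the followers:

- the law *observes* the leader if $\gamma^{-t}(\eta_i(t)-v(t))\to0$ and $S_i(t)\to S$;
- the law *regulates* the leader if $\gamma^{-t}e_i(t)\to0$, and $x_i,u_i$ are bounded when $v$ is bounded.

Define

$$G_i(z)=C_i(zI-A_i)^{-1}E_i+F_i,\qquad M_i(z)=C_{mi}(zI-A_i)^{-1}E_i+F_{mi},$$

$$\bar M_i(z)=\det(zI-A_i)\,M_i(z),\qquad \Pi_i(z)=\begin{bmatrix}zI-A_i&-B_i\\-C_i&-D_i\end{bmatrix}.$$

Thus $G_i$ describes what follower $i$ must cancel, and $M_i$ describes what it sees. The matrix $\bar M_i$ is polynomial.

**Assumption 1.** Every follower is reachable from node $0$.

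**Assumption 2.** For each $i$, $\det\Pi_i(z)\not\equiv0$, and there are $K_i,L_i$ such that $A_i+B_iK_i$ and $A_i+L_iC_{mi}$ have spectral radius less than $\gamma$.

**Remark 1.** For $\gamma=1$, both assumptions follow from those of [1]. The unique solvability of the regulator equations assumed there is equivalent to

$$\det\Pi_i(\lambda)\ne0\quad\text{for all }\lambda\in\sigma(S),\ i=1,\dots,N. \tag{3}$$

## III. Adaptive Distributed Observer

For an integer $p\ge\operatorname{rank}M_{\mathcal U}$, put

$$h_p=\min_{\emptyset\ne\mathcal W\subseteq\mathcal U}\ \frac{c(\mathcal W)}{p+1-d(M_{\mathcal W})}, \tag{4}$$

where a fraction with zero denominator is $+\infty$. We will show that $h_q$ is the threshold for observing the leader.

Outside the zero set of a nonzero polynomial, $S$ has simple eigenvalues and $v(0)$ has a nonzero component $a_j$ in each eigenspace. Then

$$v(t)=\sum_{j=1}^qa_j\lambda_j^t,\qquad S=[a_1\cdots a_q]\operatorname{diag}(\lambda_j)[a_1\cdots a_q]^{-1}.$$

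We call the $(\lambda_j,a_j)$ *modal coordinates*. A real eigenvalue contributes $q+1$ real coordinates, and a conjugate pair contributes $2(q+1)$. The change of coordinates is a local diffeomorphism, so it preserves null sets.

We begin with the converse, which rests on the following estimate.

**Lemma 1.** Let $\Delta_1,\dots,\Delta_q$ be disjoint closed discs or points in $\mathbb C\setminus\{0\}$, and let $r_j=\min_{z\in\Delta_j}|z|$. There is a constant $\kappa_0$ with the following property. Let $w(t)=\sum_jb_j\lambda_j^t$ and $w'(t)=\sum_jb_j'(\lambda_j')^t$ be vector sequences with $\lambda_j,\lambda_j'\in\Delta_j$. If $T\ge1$ and $\|w(t)-w'(t)\|\le\varepsilon$ for $T\le t<T+2q$, then

$$\|b_j-b_j'\|+|\lambda_j-\lambda_j'|\,\|b_j\|\le\kappa_0T\varepsilon r_j^{-T},\qquad j=1,\dots,q.$$

*Proof:* Fix $j$ and $k\in\{0,1\}$. Let $Q(z)=\prod_{l\ne j}(z-\lambda_l)(z-\lambda_l')$. On the convex set $\Delta_j$, the function $z^{k-T}/Q(z)$ and its derivative are $O(Tr_j^{-T})$, uniformly in the nodes. Take the affine function that agrees with it at $\lambda_j$ and $\lambda_j'$, or the constant one if these points coincide. Multiplying by $Q$ gives a polynomial $\sum_{s<2q}\pi_sz^s$ with coefficients $O(Tr_j^{-T})$ such that

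$$\sum_{s<2q}\pi_s\big(w(T+s)-w'(T+s)\big)=b_j\lambda_j^k-b_j'(\lambda_j')^k .$$

The case $k=0$ bounds $b_j-b_j'$. The remaining term is bounded using $k=1$ and the identity $b_j(\lambda_j-\lambda_j')=(b_j\lambda_j-b_j'\lambda_j')-\lambda_j'(b_j-b_j')$. $\Box$

**Lemma 2.** Fix a control law and a nonempty $\mathcal W\subseteq\mathcal U$, and let

$$\nu=d(\mathrm{col}(G_{\mathcal W},M_{\mathcal W}))-d(M_{\mathcal W}).$$

For almost every leader with $\nu h(S)>c(\mathcal W)$, there are initial states of the followers for which $\gamma^{-t}e_{\mathcal W}(t)$ is unbounded. The same holds with the $e_i$ replaced by $\eta_i-v$ and with $\nu=q+1-d(M_{\mathcal W})$.

*Proof:* Write $G=G_{\mathcal W}$ and $M=M_{\mathcal W}$. We may assume $\nu>0$, so that $G\ne0$. Almost every leader has modal coordinates such that, for all $j$:

- $\lambda_j$ is nonzero and is not an eigenvalue of any $A_i$;
- $M(\lambda_j)$ and $\mathrm{col}(G,M)(\lambda_j)$ have the same ranks as $M$ and $\mathrm{col}(G,M)$;
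- $G(\lambda_j)a_j\ne0$.

If such a leader satisfies $\nu h(S)>c(\mathcal W)$, it has a compact coordinate neighborhood on which these properties persist, each $\lambda_j$ stays in a disc $\Delta_j$ as in Lemma 1, and

$$\nu h'>c(\mathcal W),\qquad h'=\sum_j\log^+(r_j/\gamma).$$

We take discs of equal radius, so that conjugate eigenvalues have equal $r_j$. Countably many such neighborhoods suffice, so we work in one of them.

Choose $x_i(0)=\sum_j(\lambda_jI-A_i)^{-1}E_ia_j$. If $x_i^u$ denotes the zero-state response to $u_i$ alone, then

$$\begin{aligned}y_{mi}(t)-D_{mi}u_i(t)&=\textstyle\sum_jM_i(\lambda_j)a_j\lambda_j^t+C_{mi}x_i^u(t),\\ e_i(t)&=\textstyle\sum_jG_i(\lambda_j)a_j\lambda_j^t+C_ix_i^u(t)+D_iu_i(t).\end{aligned}\tag{5}$$

For a positive integer $\kappa$, let $\Omega$ be the Borel set of leaders in the neighborhood for which $\|e_{\mathcal W}(t)\|\le\kappa\gamma^t$ for all $t$. It suffices to show that $\Omega$ is null.

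Partition $\Omega$ into at most $2^{c(\mathcal W)(T+2q)}$ Borel cells, according to the bits that enter $\mathcal W$ by time $T+2q$. Consider two leaders in one cell that have the same sequence $\sum_jM(\lambda_j)a_j\lambda_j^t$. By (5) and induction on $t$, the followers in $\mathcal W$ compute the same signals for both leaders up to time $T+2q$. We can therefore apply Lemma 1 with $b_j=G(\lambda_j)a_j$ and $\varepsilon=2\kappa\gamma^T$. Since $\|b_j\|$ is bounded below on the neighborhood,

$$\|G(\lambda_j)a_j-G(\lambda_j')a_j'\|+|\lambda_j-\lambda_j'|=O\big(T(\gamma/r_j)^T\big). \tag{6}$$

We use (6) when $r_j>\gamma$. All other coordinates are bounded by compactness.

*Case 1: $M\ne0$.* Fix all $\lambda_j$ and all $M(\lambda_j)a_j$. On the resulting slice, $a_j$ varies along $\ker M(\lambda_j)$, where $G(\lambda_j)$ has rank $\nu$. Within a cell, (6) confines $\nu$ independent real linear coordinates for each real eigenvalue, and $2\nu$ for each conjugate pair. Summing over the cells, the measure of $\Omega$ within the slice is

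$$O\big(T^{\nu q}\,2^{(c(\mathcal W)-\nu h')T}\big). \tag{7}$$

This tends to zero as $T\to\infty$. By Fubini's theorem, $\Omega$ is null.

*Case 2: $M=0$.* Now (6) holds for any two leaders in a cell, and $G$ has rank $\nu-1$. The eigenvalue coordinates of a cell lie in a set of measure $O(T^q2^{-h'T})$. For fixed eigenvalues, the section of the cell has measure $O(T^{(\nu-1)q}2^{-(\nu-1)h'T})$. This bound is uniform, because the nonzero singular values of $G(\lambda_j)$ are bounded below on the neighborhood. Hence (7) bounds the measure of $\Omega$, which is again null.

For the last statement, use the same argument with $G_i=-I_q$, since $\eta_i$ is one of the signals computed by follower $i$. $\Box$

To attain this bound, we use the following theorem of Durand de Gevigney, Nguyen and Szeged's collaborator Szigeti, cited here as [13].

**Lemma 3 ([13]).** Let each element of a finite matroid of rank $r$ be placed at a node of a directed multigraph, so that the elements at any one node are independent. Suppose that every nonempty node set $X$ is entered by at least $r-r(X)$ arcs, where $r(X)$ is the rank of the elements placed in $X$. Then there are arc-disjoint arborescences, one for each element and rooted at its node, such that for every node the elements whose arborescences contain it form a base.

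Let $\Phi(z)$ be a real $p\times q$ polynomial matrix, $p\ge1$, with a polynomial right inverse $\Phi^+$. Suppose that its row space contains the rows of $M_{\mathcal U}$. We call $S$ *$\Phi$-regular* if, for every eigenvalue $\lambda$ and corresponding eigenvector $a$:

- **(R1)** $\bar M_i(\lambda)a\ne0$ for every $i\in\mathcal U$ with $M_i\ne0$;
- **(R2)** any $p$ rows of $\mathrm{col}(\Phi,\bar M_{\mathcal U})$ that are independent over $\mathbb R(z)$ remain independent at $z=\lambda$.

In modal coordinates, these conditions exclude finitely many values of each $\lambda_j$ and finitely many proper subspaces for each $a_j$. They therefore hold for almost every leader. If $M_{\mathcal U}=0$, they hold for every leader.

Let $V(z)=(zI-S)^{-1}v(0)$. For a real rational matrix $\Theta$ with $q$ columns and no pole in $\sigma(S)$, define

$$(\Theta v)(t)=\sum_{\lambda\in\sigma(S)}\operatorname{Res}_{z=\lambda}\ z^t\Theta(z)V(z). \tag{8}$$

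Multiplying $\Theta$ by $z$ shifts this sequence forward, and $(Iv)(t)=v(t)$. Since $z^tV(z)-(zI-S)^{-1}v(t)$ is a polynomial in $z$, (8) equals a constant matrix times $v(t)$.

**Lemma 4.** Under Assumption 1, there is one communication scheme with the following properties for every leader such that $S$ is $\Phi$-regular and $h(S)<h_p$, whatever the inputs and initial states of the followers.

(i) Each follower obtains estimates $S_i(t)\to S$.

(ii) For any given real rational $\Theta$ with rows in the row space of $\Phi$ and no pole in $\sigma(S)$, each follower obtains at time $t$ an estimate of $(\Theta v)(t)$ with error $o(\gamma^t)$.

*Proof:* The informed followers know everything, so we merge them into node $0$.

*Step 1: Items.* Let $P$ be the monic polynomial of least degree with $P(S)v(0)=0$, and let $k_\lambda$ be the multiplicity of its root $\lambda$. The poles of $V$ are the roots of $P$, with orders $k_\lambda$. For each root with $\operatorname{Im}\lambda\ge0$, put

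$$\theta_\lambda=(\lambda,b_{\lambda1},\dots,b_{\lambda k_\lambda}),$$

where $b_{\lambda k}$ is the coefficient of $(z-\lambda)^{-k}$ in $\Phi V$. We regard $\theta_\lambda$ as a real vector with the maximum norm, separating real and imaginary parts if $\lambda$ is not real.

Place *items* at the nodes as follows. Node $0$ holds the rows of $\Phi$ and a symbol $*$. Each $i\in\mathcal U$ with $M_i\ne0$ holds a maximal independent set of rows of $\bar M_i$ and its own copy of $*$. Represent a row $\psi$ by $(\psi,0)\in\mathbb R(z)^{q+1}$ and $*$ by $(0,1)$. The items then form a matroid of rank $p+1$, and those held in $\mathcal W\subseteq\mathcal U$ have rank $d(M_{\mathcal W})$.

The *value at $\lambda$* of $*$ is $\lambda$. The value at $\lambda$ of a row $\psi$ is the list of the $k_\lambda$ coefficients in the principal part of $\psi V=(\psi\Phi^+)\Phi V$. Values are polynomial functions of $\theta_\lambda$.

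A base consists of one $*$ and $p$ independent rows, which form a matrix $\Psi=(\Psi\Phi^+)\Phi$. For fixed $\lambda$, the map from the $b_{\lambda k}$ to the values of these rows is linear and block triangular. Its diagonal blocks equal $\Psi(\lambda)\Phi^+(\lambda)$, which is nonsingular by (R2). Thus the map from $\theta_\lambda$ to the values of a base is a local diffeomorphism.

Choose an integer $\Lambda\ge1$ and open cubes $\mathcal O_\lambda\ni\theta_\lambda$, with rational vertices and side at most $1$, such that each of these finitely many maps is bi-Lipschitz on its cube with constant $\Lambda$.

*Step 2: Each node learns the exact values of its own items.* This is clear for node $0$. With $z$ acting as the forward shift, (2) gives

$$\bar M_iv=\det(zI-A_i)(y_{mi}-D_{mi}u_i)-C_{mi}\operatorname{adj}(zI-A_i)B_iu_i .$$

Two sequences that satisfy monic scalar recurrences of order at most $q$ coincide if their first $2q$ terms do. So follower $i$ knows the entire sequence $\bar M_iv$ by time $n_i+2q$.

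If $M_i\neq0$, the minimal polynomial of this sequence is $P$. Indeed, if $Q(z)\bar M_iv=0$, then $Q(S)v(0)$ lies in the $S$-invariant subspace of initial states that produce $\bar M_iv\equiv0$. By (R1), the complexification of this subspace contains no eigenvector, so the subspace is zero.

Hence follower $i$ knows the roots of $P$, which it labels in lexicographic order. By (8), the values of its rows are the coefficients in the unique expansion of the corresponding sequences in the $\binom t{k-1}\lambda^{t-k+1}$.

*Step 3: Routes.* Choose a rational $R$ with $h(S)<R<h_p$. For a large integer $n$, split each link into $\lfloor nc_{ij}/R\rfloor$ parallel arcs, and reserve one arc of each link. By (4), if $n$ is large enough, every nonempty $\mathcal W\subseteq\mathcal U$ is entered by at least $n(p+1-d(M_{\mathcal W}))$ unreserved arcs.

Apply Lemma 3 to these arcs and to the direct sum of $n$ copies of the matroid. Its condition is trivial for sets containing node $0$. We obtain arc-disjoint arborescences that bring every follower a base of each copy.

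Choose an integer $g$ with $2^g\ge4\Lambda^2+2$. Since $h(S)<R$, for a large integer $\tau\ge1/R$ there are integers $\ell_\lambda=\ell_{\bar\lambda}$ with

$$\ell_\lambda>\tau\log^+(|\lambda|/\gamma),\qquad \sum_{P(\lambda)=0}k_\lambda(\ell_\lambda+g)\le R\tau. \tag{9}$$

Form a finite header listing the multiplicities, which roots are real, the cubes, the arborescences, the numbers $\Lambda,R,n,g,\tau,\ell_\lambda$, and the integer parts of the entries of $S$. Node $0$ selects the first valid header in a fixed enumeration, which is a Borel function of the leader. It broadcasts the header along a spanning tree in a prefix-free code. The next step starts at a common time, determined by the header's length, by which this broadcast and Step 2 are complete.

*Step 4: Messages.* A follower may receive different bases from different copies, so the messages must be usable after a change of base. Let $\epsilon_l=2^{-l\ell_\lambda}$, suppressing the dependence on $\lambda$. In round $l=0,1,\dots$, the message of an item lists

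$$\lfloor f/\epsilon_{l+1}\rfloor \bmod 2^{\ell_\lambda+g}$$

for every real coordinate $f$ of its value at every $\lambda$. By (9), it has at most $\lfloor R\tau\rfloor$ bits. It travels on that item's arborescence in copy $l\bmod n$.

Divide time into frames of $n\tau$ steps, and launch $n$ rounds in each frame. In one frame a link delivers at least $\lfloor nc_{ij}/R\rfloor\lfloor R\tau\rfloor$ bits, which is one message per arc. Thus messages advance one arc per frame, and those of round $l$ arrive by time $l\tau+O(1)$. The reserved arcs carry the binary digits of $S$ along a spanning tree, which proves (i).

We claim that, after rounds $0,\dots,l-1$, each follower has a point of $\mathcal O_\lambda$ within $2\Lambda\epsilon_l$ of $\theta_\lambda$. For $l=0$, the center of the cube will do.

Assume the claim for $l$, and consider the base received in round $l$. The follower already knows each coordinate $f$ of its values to within $2\Lambda^2\epsilon_l$. This leaves at most $4\Lambda^22^{\ell_\lambda}+2\le2^{\ell_\lambda+g}$ consecutive candidates for $\lfloor f/\epsilon_{l+1}\rfloor$, so the message identifies this integer.

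The follower now selects the first rational point of $\mathcal O_\lambda$ whose values for this base differ by less than $\epsilon_{l+1}$ from the numbers $\epsilon_{l+1}\lfloor f/\epsilon_{l+1}\rfloor$. Such points exist near $\theta_\lambda$. Each is within $2\Lambda\epsilon_{l+1}$ of $\theta_\lambda$, which proves the claim.

*Step 5: Estimates.* At time $t$, each follower knows $\theta_\lambda$ with error $O(2^{-\ell_\lambda t/\tau})$. Since $\Theta=(\Theta\Phi^+)\Phi$, the term of (8) at $\lambda$ is

$$\sum_{k=1}^{k_\lambda}\frac1{(k-1)!}\,\frac{d^{k-1}}{dz^{k-1}}\big(z^t\Theta(z)\Phi^+(z)\big)\Big|_{z=\lambda}\,b_{\lambda k},$$

and the term at $\bar\lambda$ is its conjugate. The follower substitutes its estimate of $\theta_\lambda$, and outputs zero at the finitely many times when this is undefined.

On the segment between $\theta_\lambda$ and its estimate, the gradient of this term is $O(t^q\max\{|\lambda|,\gamma\}^t)$, because $(1+O(2^{-\ell_\lambda t/\tau}))^t$ is bounded. The error is therefore

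$$O\Big(t^q\big(\max\{|\lambda|,\gamma\}\,2^{-\ell_\lambda/\tau}\big)^t\Big),$$

which is $o(\gamma^t)$ by (9). $\Box$

Lemmas 2 and 4 together settle the observer problem.

**Theorem 1.** Under Assumption 1, the following hold.

(i) One control law observes every leader such that $S$ is $I_q$-regular and $h(S)<h_q$.

(ii) Every control law fails to observe almost every leader with $h(S)>h_q$.

If $M_{\mathcal U}=0$, no regularity is needed in (i), and $h_q=\min_{\mathcal W}c(\mathcal W)/(q+1)$.

*Proof:* For (i), apply Lemma 4 with $\Phi=\Theta=I_q$. For (ii), apply the last statement of Lemma 2 to a set $\mathcal W$ that attains the minimum in (4). $\Box$

**Remark 2.** Part (ii) does not use the requirement $S_i\to S$. It also applies to a law designed for an arbitrarily small open set of leaders. Thus, when $M_{\mathcal U}=0$, knowing $S$ in advance to any finite accuracy leaves the factor $q+1$ unchanged, whereas exact knowledge reduces it to $1$ on a single link [6], [8].

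**Remark 3.** For $\gamma=1$, the spectral assumption of [1] says exactly that $h(S)=0$. The leaders of [1] still incur a cost if a decay rate $\gamma<1$ is prescribed. Let $M_{\mathcal U}=0$, let $q$ be even, and consider sums of $q/2$ sinusoids, for which $h(S)=q\log(1/\gamma)$. Cut capacities above $(q+1)h(S)$ suffice by Theorem 1.

These leaders form a null set, but Case 2 of Lemma 2 applies with the $q/2$ frequencies as eigenvalue coordinates. The factor $2^{-h'T}$ for those coordinates becomes $2^{-h'T/2}$. Hence, if some cut has capacity below $(q+\frac12)h(S)$, every law fails for almost all frequencies and amplitudes.

## IV. Main Result

Regulation may need less information than observing the whole leader. Let

$$p=\operatorname{rank}\mathrm{col}(G_{\mathcal U},M_{\mathcal U}),$$

and exclude the trivial case $p=0$. By the Smith form, the row space of this matrix has a polynomial basis $\Phi$ with a polynomial right inverse. Fix such a $\Phi$, and put

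$$\bar h=\min_{\emptyset\ne\mathcal W\subseteq\mathcal U}\ \frac{c(\mathcal W)}{d(\mathrm{col}(G_{\mathcal W},M_{\mathcal W}))-d(M_{\mathcal W})}.$$

**Theorem 2.** Under Assumptions 1 and 2, the following hold.

(i) One control law regulates every leader such that $S$ is $\Phi$-regular, satisfies (3), and has $h(S)<h_p$. In particular, it regulates almost every leader with $h(S)<h_p$.

(ii) Every control law fails to regulate almost every leader with $h(S)>\bar h$.

(iii) We have $h_p=\bar h$ if

$$\operatorname{rank}\mathrm{col}(G_i,M_i)=p\quad\text{for all }i\in\mathcal U. \tag{10}$$

*Proof:* Part (ii) follows from Lemma 2. Under (10), $d(\mathrm{col}(G_{\mathcal W},M_{\mathcal W}))=p+1$ for every $\mathcal W$, which gives (iii).

For (i), define the rational matrices

$$\mathrm{col}(X_i,U_i)=\Pi_i^{-1}\mathrm{col}(E_i,F_i),\qquad Y_i=C_{mi}X_i+D_{mi}U_i+F_{mi}.$$

By (3), they have no pole in $\sigma(S)$. They satisfy

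$$zX_i=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i .$$

Hence the sequences $X_iv$, $U_iv$ and $Y_iv$ defined by (8) are the state, input and measurement of a solution of (2) with $e_i=0$. They are bounded when $v$ is.

Let $H_i=C_i(zI-A_i)^{-1}B_i+D_i$, which is invertible over $\mathbb R(z)$ because $\det\Pi_i\not\equiv0$. Eliminating $X_i$ gives

$$U_i=-H_i^{-1}G_i,\qquad Y_i=\big(C_{mi}(zI-A_i)^{-1}B_i+D_{mi}\big)U_i+M_i .$$

For $i\in\mathcal U$, the rows of $U_i$ and $Y_i$ therefore lie in the row space of $\Phi$. Lemma 4 provides estimates $\hat u_i$ and $\hat y_i$ whose errors $\delta_{ui}=\hat u_i-U_iv$ and $\delta_{yi}=\hat y_i-Y_iv$ are $o(\gamma^t)$. Informed followers use the exact values. Apply the controller

$$\begin{aligned}u_i&=K_i\xi_i+\hat u_i,\\ \xi_i(t+1)&=(A_i+B_iK_i)\xi_i+L_i\big((C_{mi}+D_{mi}K_i)\xi_i-y_{mi}+\hat y_i\big).\end{aligned}$$

With $\tilde x_i=x_i-X_iv$ and $\zeta_i=\xi_i-\tilde x_i$, we obtain

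$$\begin{aligned}\zeta_i(t+1)&=(A_i+L_iC_{mi})\zeta_i-(B_i+L_iD_{mi})\delta_{ui}+L_i\delta_{yi},\\ \tilde x_i(t+1)&=(A_i+B_iK_i)\tilde x_i+B_iK_i\zeta_i+B_i\delta_{ui}.\end{aligned}$$

After all signals are multiplied by $\gamma^{-t}$, this is a Schur stable system with an input that tends to zero. Thus $\zeta_i$, $\tilde x_i$ and $\xi_i$ are $o(\gamma^t)$, and so is $e_i=C_i\tilde x_i+D_i(K_i\xi_i+\delta_{ui})$. Finally, $x_i-X_iv$ and $u_i-U_iv$ tend to zero, which gives the required boundedness. $\Box$

**Remark 4.** Condition (10) always holds when there is one uninformed follower. It also holds when $E_i=0$, all followers track a common output $Fv$, and each $F_{mi}v$ is a linear function of that output. If moreover $F_{mi}=0$, the critical cut capacity is $(\operatorname{rank}F+1)h(S)$. For a scalar reference this is $2h(S)$, so a design that first observes all of $v$, as in [1], needs $(q+1)/2$ times the optimal capacity.

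## V. An Example

We now show that, without (10), neither bound in Theorem 2 need be the threshold.

For $i=1,\dots,q$, let $\Gamma_i$ be a nonempty subset of $\{1,\dots,q\}\setminus\{i\}$. In the associated *index coding* problem, a sender has $q$ words of $n$ bits each. Receiver $i$ knows the words indexed by $\Gamma_i$ and wants word $i$. Let $\beta_n$ be the least length of a broadcast that always lets all receivers decode. By subadditivity, the *broadcast rate* $\beta=\lim\beta_n/n=\inf\beta_n/n$ exists [15].

Take $N=q+2$, with edges $(0,q+1)$, $(q+1,q+2)$, and $(q+2,i)$ for $i\le q$. Give every link between followers capacity $c$. The followers are static, with

$$e_i=u_i-v_i,\qquad y_{mi}=\mathrm{col}(v_k,\ k\in\Gamma_i),\qquad i\le q,$$

where $v_k$ is the $k$th entry of $v$. For $i>q$, let $e_i=u_i$ and $y_{mi}=0$.

**Theorem 3.** For this system, one control law regulates almost every leader with $h(S)<c/\beta$. Every control law fails to regulate almost every leader with $h(S)>c/\beta$.

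*Proof:* For almost every leader, modal coordinates exist and every entry $a_{jk}$ of every $a_j$ is nonzero. As in Step 2 of Lemma 4, follower $i\le q$ then learns in finite time all $\lambda_j$, and all $a_{jk}$ with $k\in\Gamma_i$.

Suppose $\beta h(S)<c$. Let $\ell_j=\lfloor\tau\log^+(|\lambda_j|/\gamma)\rfloor+1$ and $n=\sum_j\ell_j$. For a large integer $\tau$, we have $\beta_n\le\lfloor c\tau\rfloor$. Follower $q+1$ first sends a header containing $\tau$ and the integer parts of the real coordinates of the $a_j$.

In each subsequent period of $\tau$ steps, word $k$ consists of the next $\ell_j$ binary digits of each real coordinate of $a_{jk}$, for all $j$. Each conjugate pair is listed once, so the word has $n$ bits. Follower $q+1$ sends the index code of these words, and follower $q+2$ forwards it.

By time $t$, follower $i$ has estimates $\hat a_{ji}$ with error $O(2^{-\ell_jt/\tau})$. It applies $u_i(t)=\sum_j\hat a_{ji}\lambda_j^t$, which gives $e_i=o(\gamma^t)$. The last two followers apply zero. This proves the first statement.

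Conversely, suppose that a law regulates a non-null set of leaders with $\beta h(S)>c$. By Fubini's theorem, there are distinct nonzero $\lambda_j$ with $\beta h(S)>c$, a constant $\kappa$, and a unit cube in the real coordinates of the $a_{jk}$, with the following property. The set $\Omega$ of leaders in the cube for which $|e_i(t)|\le\kappa\gamma^t$ for all $i,t$ has measure $\alpha>0$.

Let $T$ be large, and take $\kappa_0$ from Lemma 1 with $\Delta_j=\{\lambda_j\}$. Put $\ell_j=0$ if $|\lambda_j|\le\gamma$. Otherwise, let $\ell_j$ be the largest integer with

$$2^{-\ell_j}>2\kappa\kappa_0T(\gamma/|\lambda_j|)^T .$$

Then $n=\sum_j\ell_j=h(S)T-O(\log T)$.

Place in the cube a product grid with spacing $2^{-\ell_j}$ in the coordinates belonging to $\lambda_j$. By averaging over translations, we can arrange that a fraction at least $\alpha$ of its points lies in $\Omega$. For each $k$, label the $2^n$ grid values of $(a_{1k},\dots,a_{qk})$ by $n$-bit words. The grid is then identified with $(\{0,1\}^n)^q$.

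The link $(q+1,q+2)$ delivers at most $c(T+2q)$ bits by time $T+2q$. Hence some set $J\subseteq\Omega$ of grid points, of density $\delta\ge\alpha2^{-c(T+2q)}$, produces the same bits on this link. If two points of $J$ agree in the words indexed by $\Gamma_i$, follower $i$ applies the same inputs for both up to that time. By Lemma 1 and the choice of $\ell_j$, they also agree in word $i$.

Every translate of $J$ under bitwise addition has the same property. Choose $\lceil nq/\delta\rceil$ independent uniform translates. The expected number of uncovered points is at most $2^{nq}e^{-nq}<1$, so some choice covers the grid. Broadcasting the number of a translate that contains the $q$ words is then an index code. Therefore

$$\beta n\le\beta_n\le cT+O(\log T).$$

Letting $T\to\infty$ gives $\beta h(S)\le c$, a contradiction. $\Box$

For instance, let $q=5$ and $\Gamma_i=\{i-1,i+1\}$ modulo $5$. Then $\beta=5/2$ [16], so the critical capacity is $\frac52h(S)$ and the threshold is $2c/5$.

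For comparison, $p=5$, and $\mathcal W=\{7\}$ gives $h_p=c/6$. In the definition of $\bar h$, the denominator counts the members of $\mathcal W\cap\{1,\dots,5\}$ that have no pentagon neighbor in $\mathcal W$. It is at most $2$, and $\mathcal W=\{1,3,7\}$ gives $\bar h=c/2$. The threshold thus lies strictly between the two bounds of Theorem 2.

## VI. Conclusion

On a digital network, the spectral assumption of [1] for the adaptive distributed observer can be relaxed to $h(S)<h_q$ and no further, up to null sets and the boundary case. Under the rank condition (10), the same is true of cooperative output regulation with $h_p$ in place of $h_q$.

We have not determined the regulation threshold for general followers. By Theorem 3, doing so would also determine the broadcast rates of index coding. Our constructions use noise-free measurements, exact arithmetic and a common clock, and their transients depend on the leader. Approaching the same thresholds with bounded computation is a subject for further work.
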